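\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=3cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\K}{\mathcal K}
\newcommand{\W}{\mathsf W}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\proj}{\mathtt P}
\newcommand{\bth}{\boldsymbol\vartheta}
\newcommand{\bv}{\mathbf v}
\newcommand{\se}{\mathsf e}
\newcommand{\sfb}{\mathsf b}
\newcommand{\sz}{\mathsf s}
\newcommand{\pix}{\pi_h^{\mathsf x}}

\title{A Friction Threshold for Penalized Kinetic Langevin Splitting Schemes}
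\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Penalized versions of the BAOAB and ABOBA splittings sample from a distribution on a convex set by replacing the constraint with a spring of stiffness $\lambda^{-2}$. They have been analysed at friction $\gamma\gtrsim1/\lambda$, but they are run with $\gamma$ of order one and a step size $h$ proportional to $\lambda$. We ask whether their invariant measures converge to the target in that regime, and show that they need not. Fix any ratio $h/\lambda<\sqrt3$ outside an explicit sequence. For a class of targets which includes product Gaussians restricted to a box, and for all $h\ll\gamma\ll1/h$, the invariant measure keeps a fixed fraction of its mass at a fixed distance outside the constraint set. On every centrally symmetric polytope it becomes singular to the Gibbs measure. Conversely, friction $\gamma\geqslant C/h$ gives consistency on every convex body, so the threshold is sharp in order. The same argument shows that, at any fixed $h\sqrt M$ and at low friction, the asymptotic bias of BAOAB and ABOBA is unbounded over smooth potentials on the line with $m\leqslant U''\leqslant M$.
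\\\\
\textbf{Keywords}: Constrained sampling, Splitting schemes, Asymptotic bias, Fermi acceleration, Twist maps
\end{abstract}

\tableofcontents

\section{Introduction}

Statistical models with restricted parameters lead to the problem of sampling from
\[
\nu(dx)\propto e^{-f(x)}\,\mathbf 1_\K(x)\,dx,
\]
where $\K\subset\R^p$ is a convex body. A gradient-based sampler cannot use the indicator function, and a standard remedy \cite{BDMP,GHZ,YZY} is to work with the surrogate
\[
\nu^\lambda(dx)\propto e^{-U^\lambda(x)}dx,\qquad U^\lambda(x):=f(x)+\frac{\dist(x,\K)^2}{2\lambda^2},
\]
which tends to $\nu$ as $\lambda\to0$. If $\nabla f$ is $L$-Lipschitz, then $\nabla U^\lambda$ has Lipschitz constant at most $M^\lambda:=L+\lambda^{-2}$. One then discretizes the kinetic Langevin dynamics
\[
d\bth_t=\bv_t\,dt,\qquad d\bv_t=-\nabla U^\lambda(\bth_t)\,dt-\gamma\bv_t\,dt+\sqrt{2\gamma}\,d\boldsymbol W_t ,
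\]
which preserves $\nu^\lambda\otimes\mathcal N(0,I_p)$ for every friction $\gamma>0$.

\subsection{Splitting Schemes and the Choice of Friction}

Chada and Yu \cite{CY} apply the BAOAB and ABOBA splittings \cite{LM} to these dynamics, and call the resulting samplers CBAOAB and CABOBA. Write $\pi_h$ for the invariant measure at step size $h$ and $\pix$ for its position marginal. For $m$-strongly convex $f$, they prove \cite[Proposition A.1]{CY} that
\begin{equation}\label{eq:CY}
\W_2(\pix,\nu^\lambda)\leqslant\frac{8(1-e^{-\gamma h})\sqrt{M^\lambda p}}{m}\qquad\text{if}\qquad h<\frac{1-e^{-\gamma h}}{2\sqrt{M^\lambda}} .
\end{equation}
The condition, which comes from the contraction theory of \cite{LPW}, forces $\gamma>2\sqrt{M^\lambda}$.

Their experiments take place in a different regime. For a Gaussian restricted to a box they use $\gamma=2$ and values of $h\sqrt{M^\lambda}$ up to $1.6$. They estimate the asymptotic bias from runs of length $6$ started at $\nu^\lambda$, and find it below $10^{-2}$. This suggests that large friction is only needed for the proof, and it raises the following question.
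\begin{quote}
\emph{Let $h,\lambda\to0$ with $h/\lambda$ fixed. For which frictions does $\pix$ converge to $\nu$?}
\end{quote}
We show that, on that same box example, the friction has to be of order $\sqrt{M^\lambda}$.

\subsection{Other Related Works}

Without noise, both splittings reduce to the heavy-ball method, which can cycle on smooth strongly convex functions. This was found by Lessard, Recht and Packard \cite{LRP} and developed by Goujaud, Taylor and Dieuleveut \cite{GTD}. See \cite{FHDA} for dimension one. The closest work to ours is that of Bou-Rabee \cite{BR}, who writes the Strang splittings as noisy heavy-ball recursions and dilates a cycling potential to obtain exponentially slow mixing from a suitable initial state. Sharma \cite{Sh} extends non-acceleration to other samplers of this form. We borrow the heavy-ball form and the dilation from \cite{BR}.

Those results concern the rate at which a chain approaches its own invariant measure. They do not say where that measure lies, and an attracting cycle may well carry negligible mass. To obtain a bias, one has to show that the chain enters the cycle more easily than it leaves. This is the main task here, and it has to be done for a prescribed penalty. Lower bounds on stationary bias of the size of a power of $h$ are proved for other integrators in \cite{CCLZ}. Integrators that reflect exactly at the boundary \cite{LST} conserve kinetic energy in each collision, and our argument does not apply to them.

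The mechanism is a numerical form of Fermi acceleration: the energy change in a collision depends on when the particle meets the wall, relative to the time grid. That weak damping turns the elliptic islands of such systems into sinks is familiar in physics \cite{LT}. Our proof adapts Birkhoff's argument on invariant annuli of twist maps \cite{He}, Mather's criterion for the absence of invariant circles \cite{Ma}, and the comparison of actions of Freidlin and Wentzell \cite{FW}. We prove the versions we need, because our maps are only Lipschitz and our damping vanishes together with the noise.

\subsection{Contributions}

Our results hold for both schemes and are summarized in Table~\ref{tab}.
\begin{itemize}
\item For boxes and other prisms, we prove that $\pix$ stays at a fixed $\W_1$ distance from $\nu$ whenever $Ch\leqslant\gamma\leqslant c/h$. States in $\K$ with speed $o(1/h)$ have stationary probability at most $e^{-c/h^2}$.
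\item For centrally symmetric polytopes, such as the $\ell_1$ ball, and any $f$ with Lipschitz gradient, we prove that $\pi_h$ is asymptotically singular to $\nu\otimes\mathcal N(0,I_p)$ when $h\ll\gamma\ll1/h$.
\item For $\gamma\geqslant C/h$ we prove consistency on every convex body, at every fixed ratio $h/\lambda<2$. The bound \eqref{eq:CY} diverges in this limit.
\item For unconstrained sampling, we prove that no bound on the asymptotic bias in terms of $(m,M,p,h,\gamma)$ can hold at low friction. This includes the usual choice $\gamma=\sqrt m$ when $M/m$ is large.
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Friction}&\textbf{Setting}&\textbf{Invariant measure}&\textbf{Reference}\\\hline
as in \eqref{eq:CY}&convex bodies&$\W_2$ error $\mathcal O(1/h)$&\cite{CY}\\
$\gamma\geqslant C/h$&convex bodies&$\W_2$ error $h^{1/2-o(1)}$ or less&Theorem~\ref{thm:high}\\
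$Ch\leqslant\gamma\leqslant c/h$&prisms&$\W_1$ error at least $c$&Theorem~\ref{thm:prism}\\
$h\ll\gamma\leqslant c/h$&symmetric polytopes&asymptotically singular&Theorem~\ref{thm:poly}\\
$Cm/\sqrt M\leqslant\gamma\leqslant c\sqrt M$&$m\leqslant U''\leqslant M$ on $\R$&$\W_1$ error unbounded&Corollary~\ref{cor:smooth}\\\hline
\end{tabular}
\caption{Results at a fixed ratio $h/\lambda$, or at fixed $h\sqrt M$ in the last row.}
\label{tab}
\end{table}

\subsection{Outline}
Section~\ref{sec:back} gives the assumptions and the algorithms. Section~\ref{sec:main} states the results, Section~\ref{sec:ex} works out an example, and Section~\ref{sec:conc} lists open questions. The proofs are in Appendix~\ref{sec:proofs}.

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm of a vector and for the area of a planar set. The Euclidean projection onto $\K$ is $\proj$, and $\W_q$ is the $q$-Wasserstein distance. The letters $c,C$ denote positive constants which may change from line to line.

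\section{Background Material \& Algorithms}\label{sec:back}

The results at low friction use three assumptions. Convexity of $f$ is not among them.

\begin{assumption}\label{asm:f}
We have $f\in C^1(\R^p)$ and $\nabla f=\phi+\psi$, where $\phi$ is $L$-Lipschitz, $\phi(0)=0$ and $\sup|\psi|\leqslant L$, for some $L\geqslant1$.
\end{assumption}

\begin{assumption}\label{asm:k}
The ratio $\kappa:=h/\lambda$ lies in $(0,\sqrt3)$, and $\kappa\neq2\sin\frac{\pi}{2n}$ for all integers $n\geqslant2$.
\end{assumption}

\begin{assumption}\label{asm:K}
One of the following holds.
\begin{itemize}
\item[(a)] $\K=I\times\K'$ is a prism over an interval $I$, and $\phi_1(x)$ depends only on $x_1$.
\item[(b)] $\K$ is a polytope, and one of its longest chords meets its interior.
\end{itemize}
\end{assumption}

\begin{remark}
Every $f$ with Lipschitz gradient satisfies Assumption~\ref{asm:f}. Case (a) includes $p=1$ and the box example of \cite[Section 4.2]{CY}. It also allows any Lipschitz $C^1$ function, such as a logistic log-likelihood, to be added to $f$. Case (b) includes all centrally symmetric polytopes.
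\end{remark}

\subsection{Constrained Splitting Schemes}

With $\xi\sim\mathcal N(0,I_p)$, define
\begin{gather*}
\mathcal A_t(\bth,\bv)=(\bth+t\bv,\bv),\qquad\mathcal B_t(\bth,\bv)=(\bth,\bv-t\nabla U^\lambda(\bth)),\\
\mathcal O_t(\bth,\bv)=\big(\bth,e^{-\gamma t}\bv+\sqrt{1-e^{-2\gamma t}}\,\xi\big).
\end{gather*}
A step of CBAOAB is $\mathcal B_{h/2}\mathcal A_{h/2}\mathcal O_h\mathcal A_{h/2}\mathcal B_{h/2}$, and a step of CABOBA is $\mathcal A_{h/2}\mathcal B_{h/2}\mathcal O_h\mathcal B_{h/2}\mathcal A_{h/2}$. Below, $\pi_h$ is any invariant probability measure of either scheme. One exists under the hypotheses of each of our theorems.

\subsection{A Common Heavy-Ball Form}

Put $\beta:=e^{-\gamma h}$, $\bar\beta:=(1+\beta)/2$ and $\sigma:=h\sqrt{1-\beta^2}$. We change variables by
\begin{equation}\label{eq:vars}
\begin{aligned}
&\text{CBAOAB:}&x&=\bth,&w&=\bar\beta h\big(\bv+\tfrac h2\nabla U^\lambda(\bth)\big),&(\varsigma_1,\varsigma_2)&=(\tfrac12,\bar\beta),\\
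&\text{CABOBA:}&x&=\bth+\tfrac h2\bv,&w&=\beta h\bv,&(\varsigma_1,\varsigma_2)&=(1,\beta).
\end{aligned}
\end{equation}
Substitution shows that in both cases $Z_k=(x_k,w_k)$ satisfies
\begin{equation}\label{eq:chain}
D_k=w_k-\bar\beta h^2\nabla U^\lambda(x_k),\qquad x_{k+1}=x_k+D_k+\varsigma_1\sigma\xi_k,\qquad w_{k+1}=\beta D_k+\varsigma_2\sigma\xi_k .
\end{equation}
Here $h^2\nabla U^\lambda=g+h^2\nabla f$, where $g(x):=\kappa^2(x-\proj x)$ does not depend on $h$. We set
\[
\sz(x,w):=|w|+\dist(x,\K),\qquad S_\eta:=\{\sz\leqslant\eta\}.
\]
States that are typical for the target have $\sz=\mathcal O(h)$.

\section{Main Results}\label{sec:main}

\subsection{Preliminaries: the Undamped Map}

Take $\K=[-1,1]$ and remove the noise, the friction and $f$ from \eqref{eq:chain}. What remains is the area-preserving, piecewise affine map
\[
T(x,w):=\big(x+w-g(x),\,w-g(x)\big).
\]
Its orbits are the solutions of $x_{k+1}-2x_k+x_{k-1}=-g(x_k)$, with $w_k=x_k-x_{k-1}$.

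\begin{proposition}\label{prop:T}
Under Assumption~\ref{asm:k}, the map $T$ has a periodic point $z^*$, of period $n_*>1$, with the following properties.
\begin{itemize}
\item[(i)] Its orbit avoids the lines $x=\pm1$, and $|\operatorname{tr}DT^{n_*}(z^*)|<2$.
\item[(ii)] For every small $\eta>0$ there are $n\in\mathbb Z$ and a closed curve $\mathcal C\subset T^nS_\eta\cup T^{-n}S_\eta$ such that $z^*$ lies in a bounded component of $\R^2\setminus\mathcal C$.
\end{itemize}
\end{proposition}

Thus $T$ has a stable cycle which is enclosed by iterates of arbitrarily slow states.

\subsection{Inconsistency at Low Friction}

\begin{theorem}\label{thm:prism}
Let Assumptions~\ref{asm:f}, \ref{asm:k} and \ref{asm:K}(a) hold. There is $c>0$, depending only on $\kappa$ and $I$, such that if
\begin{equation}\label{eq:window}
\frac{Lh}{c}\leqslant\gamma\leqslant\frac ch ,
\end{equation}
then
\[
\pi_h\big(h|v_1|+\dist(\vartheta_1,I)\leqslant c\big)\leqslant e^{-c/h^2}
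\qquad\text{and}\qquad
\pi_h\big(\dist(\bth,\K)\geqslant c\big)\geqslant c .
\]
In particular $\W_1(\pix,\nu)\geqslant c^2$.
\end{theorem}

Every fixed $\gamma>0$ satisfies \eqref{eq:window} once $h$ is small. The next result needs no product structure in $\K$ or in $f$.

\begin{theorem}\label{thm:poly}
Let Assumptions~\ref{asm:f}, \ref{asm:k} and \ref{asm:K}(b) hold. There is $c>0$, depending only on $\kappa$ and $\K$, such that \eqref{eq:window} implies
\[
\pi_h\big(h|\bv|+\dist(\bth,\K)\leqslant c\sqrt{\gamma h}\big)\leqslant e^{-c/h^2}.
\]
Hence the total variation distance between $\pi_h$ and $\nu\otimes\mathcal N(0,I_p)$ tends to one if $h\to0$ and $\gamma/h\to\infty$ within \eqref{eq:window}.
\end{theorem}

The proofs compare two probabilities. Friction makes the cycle of Proposition~\ref{prop:T} attracting, and the chain leaves it at a rate of at most $e^{-c/h^2}$. Friction also contracts area, so the basin of the cycle has infinite area and must cross the curve $\mathcal C$. It therefore contains slow states. We show that these states are slow enough to be reached from rest with probability $e^{-\delta/h^2}$, where $\delta$ is as small as we like.

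\begin{remark}
The ratio $\kappa$ may be arbitrarily small. A diagonal choice therefore gives, at fixed $\gamma$, sequences with $h\sqrt{M^\lambda}\to0$ along which $\pi_h$ becomes singular to $\nu\otimes\mathcal N(0,I_p)$.
\end{remark}

\subsection{Consistency at High Friction}

\begin{theorem}\label{thm:high}
Let $\K$ be any convex body, and let $f$ be strongly convex with Lipschitz gradient. Fix $\kappa=h/\lambda\in(0,2)$, $t_1>\log\frac{4+\kappa^2}{4-\kappa^2}$ and $a<\frac12$. There is $C$ such that, for all small $h$ and all $\gamma\geqslant t_1/h$,
\[
\W_2(\pix,\nu)\leqslant Ch^a .
\]
\end{theorem}

Since $\sqrt{M^\lambda}\sim\kappa/h$, Theorems~\ref{thm:prism} and~\ref{thm:high} place the threshold for consistency at $\gamma\asymp\sqrt{M^\lambda}$.

\subsection{Extension to Unconstrained Sampling}

The bound \eqref{eq:CY} uses only strong convexity and smoothness of the potential. At low friction there is no bound of this kind, whatever its dependence on the parameters.

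\begin{corollary}\label{cor:smooth}
For every $\kappa_0\in(0,2)$ there is $c>0$ with the following property. Let $0<m<M$,
\[
h=\frac{\kappa_0}{\sqrt M},\qquad\frac{m}{c\sqrt M}\leqslant\gamma\leqslant c\sqrt M .
\]
For every $R\geqslant m^{-1/2}$ there is $U_R\in C^\infty(\R)$, with $m\leqslant U_R''\leqslant M$, such that the invariant measures of BAOAB and ABOBA for the target $\nu_R\propto e^{-U_R}$ satisfy
\[
\W_1(\pix,\nu_R)\geqslant cR-m^{-1/2}.
\]
Moreover $U_R(x)=mx^2/2$ for $|x|\leqslant R/2$, and $\sup|U_R'''|\to0$ as $R\to\infty$.
\end{corollary}

The range contains $\gamma=\sqrt m$ when $M/m\geqslant c^{-2}$. A bound on the third derivative does not help. As $R\to\infty$ the targets converge to a Gaussian, on which BAOAB has no position bias, and yet their bias diverges.

\section{A Worked Example}\label{sec:ex}

Take $\K=[-1,1]$ and $\kappa=8/5$, which corresponds to the largest step size used in \cite{CY}. The construction in Lemma~\ref{lem:coll} gives the cycle of positions
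\[
\tfrac{32}{71}\,(1,\ 3,\ 3,\ 1,\ -1,\ -3,\ -3,\ -1).
\]
This can be checked by hand. The second difference vanishes at $\pm\frac{32}{71}$, and at $\frac{96}{71}$ it equals $-\frac{64}{71}=-\frac{64}{25}\cdot\frac{25}{71}$. The linearization over four steps has trace $738/625<2$. Half of the cycle lies at distance $25/71$ from $\K$, and it crosses $\K$ at speed $64/(71h)$.

We do not claim that $\pi_h$ concentrates on this particular cycle, since other attractors may carry more mass. Our theorems also do not contradict the measurements of \cite{CY}, which cover short times and moderate $\lambda$. They show that such measurements cannot be extrapolated to the invariant measure as $\lambda\to0$.

\section{Conclusion}\label{sec:conc}

When the step size is proportional to the penalty parameter, friction of order $\sqrt{M^\lambda}$ makes CBAOAB and CABOBA consistent at stationarity, and on boxes this order cannot be lowered. Guarantees at low friction must in general be stated for a finite number of steps. Several questions remain.
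\begin{itemize}
\item Our constants are not explicit. Their dependence on $\kappa$ would tell how fast $h/\lambda$ has to vanish at fixed friction.
\item We do not determine how long a chain started from $\nu^\lambda$ remains accurate.
\item The lower bounds leave out smooth bodies such as the disc, and the ratios excluded by Assumption~\ref{asm:k}.
\end{itemize}

\begin{thebibliography}{99}
\bibitem{BR} N. Bou-Rabee. Provable non-acceleration of standard Strang splittings of kinetic Langevin dynamics. arXiv:2608.25279, 2026.
\bibitem{BDMP} N. Brosse, A. Durmus, \'E. Moulines and M. Pereyra. Sampling from a log-concave distribution with compact support with proximal Langevin Monte Carlo. \emph{COLT}, 2017.
\bibitem{CY} N. K. Chada and L. Yu. Kinetic Langevin splitting schemes for constrained sampling. arXiv:2603.23397, 2026.
\bibitem{CCLZ} F. Chen, S. Chewi, J. Lu and M. S. Zhang. Sharp dimensional analysis of midpoint methods for Langevin sampling. arXiv:2610.06308, 2026.
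\bibitem{FHDA} K. Fotopoulos, M. Helcig, K. Deck and J. Alsbach. Non-acceleration of the heavy-ball method in 1D. arXiv:2610.25104, 2026.
\bibitem{FW} M. I. Freidlin and A. D. Wentzell. \emph{Random Perturbations of Dynamical Systems}. Springer, 3rd edition, 2012.
\bibitem{GFJ} E. Ghadimi, H. R. Feyzmahdavian and M. Johansson. Global convergence of the heavy-ball method for convex optimization. \emph{European Control Conference}, 2015.
\bibitem{GTD} B. Goujaud, A. Taylor and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.
\bibitem{GHZ} M. G\"urb\"uzbalaban, Y. Hu and L. Zhu. Penalized overdamped and underdamped Langevin Monte Carlo algorithms for constrained sampling. \emph{J. Mach. Learn. Res.} 25, 2024.
\bibitem{He} M. R. Herman. \emph{Sur les courbes invariantes par les diff\'eomorphismes de l'anneau}, Vol.~1, with an appendix by A. Fathi. Ast\'erisque 103--104, 1983.
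\bibitem{LM} B. Leimkuhler and C. Matthews. Robust and efficient configurational molecular sampling via Langevin dynamics. \emph{J. Chem. Phys.} 138, 2013.
\bibitem{LPW} B. Leimkuhler, D. Paulin and P. A. Whalley. Contraction and convergence rates for discretized kinetic Langevin dynamics. \emph{SIAM J. Numer. Anal.} 62, 2024.
\bibitem{LST} B. Leimkuhler, A. Sharma and M. V. Tretyakov. Numerical integrators for confined Langevin dynamics. arXiv:2404.16584.
\bibitem{LRP} L. Lessard, B. Recht and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. \emph{SIAM J. Optim.} 26, 2016.
\bibitem{LT} M. A. Lieberman and K. Y. Tsang. Transient chaos in dissipatively perturbed, near-integrable Hamiltonian systems. \emph{Phys. Rev. Lett.} 55, 1985.
\bibitem{Ma} J. N. Mather. Non-existence of invariant circles. \emph{Ergodic Theory Dynam. Systems} 4, 1984.
\bibitem{Sh} A. Sharma. Stochastic counterpart of Nesterov's method for sampling and provable non-acceleration of samplers with heavy-ball structure. arXiv:2611.26575, 2026.
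\bibitem{YZY} Y. Yu, S. Zhang and L. Yu. Randomized midpoint method for log-concave sampling under constraints. arXiv:2405.15379.
\end{thebibliography}

\appendix
\section{Proofs of Theorems}\label{sec:proofs}

Section~\ref{app:T} treats the undamped map. Section~\ref{app:aux} contains the probabilistic estimates, and Section~\ref{app:paths} constructs paths from slow states to the cycle. Sections~\ref{app:low} and~\ref{app:high} prove the main results.

\subsection{Proof of Proposition~\ref{prop:T}}\label{app:T}

Write $\kappa=2\sin(\alpha/2)$, $j:=\lceil\pi/\alpha\rceil$ and $\omega:=j\alpha-\pi$. Assumption~\ref{asm:k} says that $0<\omega<\alpha<2\pi/3$. A collision with the wall $x=1$ is described, in terms of $y=x-1$, by the positively homogeneous recursion
\[
y_{k+1}=2y_k-y_{k-1}-\kappa^2\max(y_k,0).
\]
For $a\in\R$, take the solution with $y_k=k-a$ for $k\leqslant a+1$. It arrives at the wall at time $a$ with unit speed. While positive it is a sinusoid of frequency $\alpha$, so it has at most $j$ positive terms. Afterwards
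\[
y_k=-\se(a)\,\big(k-\sfb(a)\big),\qquad\se(a)>0 .
\]
This defines the restitution coefficient $\se(a)$ and the departure time $\sfb(a)$.

\begin{lemma}\label{lem:coll}
The functions $\se(a)$ and $\sfb(a)-a$ are continuous, piecewise smooth and $1$-periodic, and $\sfb'=\se^{-2}$. There are $a_*\in(0,1)$ and $\ell_*>1$ such that the solution with $a=a_*$ satisfies $y_k=y_{j+1-k}\ne0$ for all $k$, and
\begin{equation}\label{eq:star}
\se(a_*)=1,\qquad\sfb(a_*)+\ell_*-a_*\in\mathbb N,\qquad2<\ell_*\,\se'(a_*)<4 .
\end{equation}
\end{lemma}

\begin{proof}
Each $y_k$ is continuous and piecewise affine in $a$, and shifting $a$ by one shifts $k$ by one. This gives the regularity and the periodicity. Away from a discrete set of $a$, the sequences $y_k$ and $\partial_ay_k$ solve the same linear recursion, so $y_k\partial_ay_{k+1}-y_{k+1}\partial_ay_k$ does not depend on $k$. It equals $1$ before the collision and $\se^2\sfb'$ after it.

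The sequence $\cos((k-\frac{j+1}2)\alpha)$ is positive for $1\leqslant k\leqslant j$. It equals $-\sin\frac{\alpha+\omega}2$ at $k=0,j+1$, and $\sin\frac{\alpha-\omega}2$ at $k=1$. On $0\leqslant k\leqslant j+1$ it is therefore a multiple of the solution with arrival time
\[
a_*:=\frac{1+t_*}2,\qquad t_*:=\frac{\tan(\omega/2)}{\tan(\alpha/2)}\in(0,1).
\]
By symmetry, $\se(a_*)=1$ and $\sfb(a_*)=j+1-a_*$. For $a$ near $a_*$ we have
\[
y_k=\frac{(1-a)\sin k\alpha+a\sin(k-1)\alpha}{\sin\alpha}\quad(0\leqslant k\leqslant j+1),\qquad\se(a)=y_j-y_{j+1}.
\]
Hence $\se':=\se'(a_*)=2\tan(\alpha/2)\sin\omega>0$ and $t_*\se'=2-2\cos\omega$. The last number is less than $2$, because either $\omega<\alpha<\pi/2$ or $\omega=2\alpha-\pi<\pi/3$.

Any $\ell_*=i+t_*$ with an integer $i\geqslant1$ satisfies the second condition in \eqref{eq:star}. If $\se'<2$, the least $i$ with $(i+t_*)\se'>2$ satisfies the third. If $\se'\geqslant2$, then $\alpha>\pi/2$, and $u:=-\cos\alpha\in(0,\frac12)$. In that case $\se'=4u(1+u)$ and $t_*\se'=4u^2$, and $i=1$ works because $4u+8u^2<4$.
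\end{proof}

A non-constant orbit of $T$ consists of flights, during which $x_k$ is an arithmetic progression, separated by collisions with alternate walls. Describe a flight by $(a,\ell)\in\mathbb H:=\R\times(0,\infty)$, where $2/\ell$ is its speed and $a$ is the time at which its linear interpolation reaches the wall ahead. The next flight is
\[
F(a,\ell)=\Big(\sfb(a)+\frac{\ell}{\se(a)},\ \frac{\ell}{\se(a)}\Big).
\]
We have $F=\Sigma\circ\Gamma$ with $\Gamma(a,\ell):=(\sfb(a),\ell/\se(a))$ and $\Sigma(a,\ell):=(a+\ell,\ell)$. By Lemma~\ref{lem:coll}, $F$ is a homeomorphism of $\mathbb H$ which commutes with integer translations in $a$ and preserves the measure $\ell^{-3}da\,d\ell$.

\begin{lemma}\label{lem:birk}
For every $\ell_1>\ell_*$ there is $\ell_0<\ell_*$ such that the two-sided $F$-orbit of $(a_*,\ell_0)$ meets $\{\ell>\ell_1\}$.
\end{lemma}

Step 2 below is a version of Birkhoff's argument \cite{He}, and Step 3 follows Mather \cite{Ma}.

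\begin{proof}
Let $\mathcal D:=\bigcup_{n\in\mathbb Z}F^n\{\ell>\ell_1\}$. This set is open, and invariant under $F$ and integer translations. It is connected, since each set in the union is connected and contains an upper half-plane. Along the orbit of $(a_*,\ell_*)$ we have $\ell=\ell_*$, so it suffices to show that $\mathcal D$ meets $\Lambda:=\{a_*\}\times(0,\ell_*]$. Suppose that it does not.

\emph{Step 1: $\mathcal D$ is bounded below.} By \eqref{eq:star}, the boundary in $\mathbb H$ of the triangle
\[
\Delta:=\{(a,\ell):a_*+\ell-\ell_*\leqslant a\leqslant a_*\}
\]
consists of $\Lambda$ and an integer translate of $F\Lambda$. So $\mathcal D$ misses $\Delta$ and its translates, and these cover $\{\ell\leqslant\ell_*-1\}$. The open set $\mathcal V:=\mathcal D+\{0\}\times[0,\infty)$ misses them too. Since $\ell_*>1$, the set $\mathcal V$ has finite measure modulo translations.

\emph{Step 2: the closure $\overline{\mathcal V}$ is invariant.} For $z\in\mathbb H\setminus\mathcal D$, consider the paths in $\mathcal D$ that start in an upper half-plane contained in $\mathcal D$. Follow the argument of such a path as seen from $z$, continuously and with initial value in $(0,\pi)$. The values attained form an interval $\Theta(z)\supset(0,\pi)$. Such a point $z$ belongs to $\mathcal V$ exactly when $\Theta(z)$ contains an angle congruent to $-\pi/2$. Thus
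\[
\mathcal V=\mathcal D\cup\mathcal L_-\cup\mathcal L_+,\qquad\mathcal L_-:=\{z:-\tfrac\pi2\in\Theta(z)\},\qquad\mathcal L_+:=\{z:\tfrac{3\pi}2\in\Theta(z)\}.
\]
The sets $\mathcal L_\pm$ are periodic, and they are Borel because they are relatively open in $\mathbb H\setminus\mathcal D$.

We may start each path high up and vertically above $z$. The map $\Gamma$ preserves the order of vertical lines and the order along each of them. So the directions of $z'-z$ and $\Gamma z'-\Gamma z$ are never opposite, and they agree when one is vertical. It follows that $\Gamma$ leaves arguments in $\frac\pi2+\pi\mathbb Z$ unchanged. The shear $\Sigma$ sends the arguments $-\frac\pi2$ and $\frac{3\pi}2$ to $-\frac{3\pi}4$ and $\frac{5\pi}4$. As $F\mathcal D=\mathcal D$, we obtain
\[
F\mathcal L_-=\{z:-\tfrac{3\pi}4\in\Theta(z)\}\subset\mathcal L_-,\qquad F\mathcal L_+=\{z:\tfrac{5\pi}4\in\Theta(z)\}\supset\mathcal L_+ .
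\]
By Step 1 and preservation of measure, both inclusions are equalities up to null sets. The open sets $F\mathcal V$ and $\mathcal V$ therefore differ by a null set, so they have the same closure.

\emph{Step 3: contradiction.} Write $\overline{\mathcal V}=\{\ell\geqslant\chi(a)\}$ and $A(a):=\sfb(a)+\chi(a)/\se(a)$. Since $F$ maps upward vertical rays to rays of direction $(1,1)$, we have $\chi(a+t)\leqslant\chi(a)+t$ for $t\geqslant0$.

Next, $A$ is nondecreasing. Indeed, for $a'<a$ the point $(A(a),A(a)-\sfb(a'))$ lies above $F(a,\chi(a))$. Its preimage $(a',\se(a')(A(a)-\sfb(a')))$ is thus in $\overline{\mathcal V}$, which says that $A(a')\leqslant A(a)$.

Since $\mathcal V$ misses $\Delta$, we have $\chi(a_*-t)\geqslant\ell_*-t$ for $t>0$. Letting $t\downarrow0$ in $A(a_*-t)\leqslant A(a_*)$ gives $\chi(a_*)\geqslant\ell_*$. Finally,
\[
A(a_*)\leqslant A(a_*+t)\leqslant\sfb(a_*+t)+\frac{\chi(a_*)+t}{\se(a_*+t)}=A(a_*)+\big(2-\chi(a_*)\se'(a_*)\big)t+\mathcal O(t^2).
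\]
Hence $\ell_*\se'(a_*)\leqslant2$, contrary to \eqref{eq:star}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:T}]
Let $z(\ell)$ be the state at time $k=\lfloor j/2\rfloor+1$ of the orbit which approaches the right wall along the flight $(a_*,\ell)$, and put $z^*:=z(\ell_*)$.

(i) By \eqref{eq:star}, the orbit of $z^*$ changes sign after $\sfb(a_*)+\ell_*-a_*$ steps, so it is periodic with twice this period. It avoids $x=\pm1$ by Lemma~\ref{lem:coll}. Its linearization over a period is conjugate to $DF(a_*,\ell_*)^2$. The matrix $DF(a_*,\ell_*)$ has determinant $1$ and trace $2-\ell_*\se'(a_*)\in(-2,0)$, so its square has trace in $(-2,2)$.

(ii) Let $\mathsf R(x,w):=(x-w,-w)$ if $j$ is even, and $\mathsf R(x,w):=(x,g(x)-w)$ if $j$ is odd. Both maps reverse the sequence $(x_k)$, so $\mathsf RT\mathsf R=T^{-1}$. In the coordinates $(x-w/2,w)$, respectively $(x,w-g(x)/2)$, the map $\mathsf R$ is the reflection in the first axis. Since $y_k=y_{j+1-k}$, each $z(\ell)$ lies on this axis, at abscissa $1+2y_k/\ell$ with $y_k>0$.

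By Lemma~\ref{lem:birk} there are $\ell_0<\ell_*$, $n\in\mathbb Z$ and $z\in[-1,1]\times[-\eta/2,\eta/2]$ with $T^nz=z(\ell_0)$. For small $\eta$ the segment $[0,z]$ misses the orbit of $z^*$. So the arc $T^n[0,z]$ avoids $z^*$, and it joins two points of the axis on opposite sides of $z^*$. Its argument about $z^*$ changes by an odd multiple of $\pi$. Together with its mirror image $T^{-n}\mathsf R[0,z]$, it forms a closed curve with odd winding number about $z^*$. Both $[0,z]$ and $\mathsf R[0,z]$ lie in $S_\eta$, which proves the claim.
\end{proof}

\subsection{Auxiliary results for the noisy chain}\label{app:aux}

The schemes commute with rigid motions. Dividing positions by $R$ replaces $(h,\lambda,\gamma)$ by $(h/R,\lambda/R,\gamma R)$ and leaves $\kappa$ and $\bv$ unchanged. These operations preserve Assumption~\ref{asm:f}, up to a constant factor in $L$. We use them to normalize as follows.

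In case (a) we take $I=[-1,1]$ and set $d=1$. Until the end of Section~\ref{app:low}, the symbols $Z_k,\xi_k,\phi,g,\K$ then refer to the first coordinate.

In case (b) we take the longest chord to have endpoints $\pm\mathbf e_1$ and set $d=p$. Then $\langle y,\mathbf e_1\rangle<1$ for all $y\in\K\setminus\{\mathbf e_1\}$. As $\K$ has finitely many vertices, $\proj$ is constant near each point $t\mathbf e_1$ with $t>1$, and likewise for $t<-1$. The points with $|t|<1$ are interior to $\K$. We identify $\R^2$ with the plane $\{(x\mathbf e_1,w\mathbf e_1)\}$.

Constants now depend only on $\kappa$, and in case (b) on $\K$. Put
\[
\epsilon:=1-\beta,\qquad\mu:=h^2L/\epsilon,\qquad\text{so that}\qquad h^2\leqslant\mu\epsilon,\quad h^2\epsilon\leqslant\sigma^2\leqslant2h^2\epsilon .
\]
By taking $c$ small in \eqref{eq:window}, we may assume that $\epsilon$ and $\mu$ are as small as required.

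Let $\Phi(x,w):=(x+D,\beta D)$ with $D=w-\bar\beta g(x)$, and let $\Psi$ be the same map with $\tilde g:=g+h^2\phi$ in place of $g$. Each is a composition of two shears and a scaling. They are therefore uniformly bi-Lipschitz, and they multiply volume by $\beta^d$. Also $|\Psi z-\Phi z|\leqslant C\mu\epsilon|z|$. The plane $\R^2$ is invariant under $\Phi$, and on it $|\Phi^{\pm1}z-T^{\pm1}z|\leqslant C\epsilon\,\sz(z)$. If $\mathcal F_k$ is the filtration of the full chain, then
\[
Z_{k+1}=\Psi Z_k+\sigma\,\Xi\xi_k+\rho_k,\qquad\Xi u:=(\varsigma_1u,\varsigma_2u),
\]
where $\rho_k$ is $\mathcal F_k$-measurable and $|\rho_k|\leqslant2\mu\epsilon$.

We will use the following fact twice. A real $2\times2$ matrix $\mathbf M$ with non-real eigenvalues multiplies the Euclidean norm $|\det(z,\mathbf Mz)|^{1/2}$ by $\sqrt{\det\mathbf M}$. This norm is continuous in $\mathbf M$, and it extends coordinatewise to $\R^{2d}$.

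First, $\Phi$ differs by a bounded function from the linear map obtained on replacing $g(x)$ by $\kappa^2x$. That map has determinant $\beta$ and trace close to $2-\kappa^2$ in each coordinate. By Gronwall's inequality in the associated norm, every sequence with $|z_{k+1}-\Phi z_k|\leqslant1+\epsilon|z_k|$ satisfies
\begin{equation}\label{eq:growth}
|z_k|\leqslant C\big(|z_l|+|k-l|\big)\qquad\text{for }|k-l|\leqslant1/\epsilon .
\end{equation}
In the same norm, the expected size of the full chain contracts by $1-\epsilon/4$ per step, up to an additive constant. The chain is Feller, so an invariant measure exists.

Second, near each point of the cycle in Proposition~\ref{prop:T}, the map $\Phi$ is affine, with a linear part $\mathbf M_l\otimes I_d$ and $\det\mathbf M_l=\beta$. By part (i) of the proposition, $\Phi$ has a cycle $(z^*_l)_{l\in\mathbb Z/n_*}$ in $\R^2$, with $z_0^*\to z^*$ as $\epsilon\to0$. Take the norm associated with the product of the $\mathbf M_l$ and transport it along the cycle. This gives uniformly equivalent Euclidean norms $|\cdot|_l$ and a constant $r>0$ such that
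\[
|\Phi z-z^*_{l+1}|_{l+1}=\sqrt\beta\,|z-z^*_l|_l\qquad\text{whenever }|z-z^*_l|_l\leqslant5r .
\]
Let $N(z):=\min_l|z-z_l^*|_l$. After decreasing $r$, we have
\begin{equation}\label{eq:N}
\sz(z)\geqslant r\quad\text{and}\quad N(\Psi z+u)\leqslant\sqrt\beta\,N(z)+C(\mu\epsilon+|u|)\qquad\text{whenever }N(z)\leqslant5r .
\end{equation}
In particular $\Psi$ maps $\{N\leqslant r\}$ into itself.

A \emph{path} is any finite sequence $z_0,\dots,z_n$ in $\R^{2d}$. Its \emph{residuals} are the vectors $z_{k+1}-\Psi z_k$, and its \emph{action} is
\[
\mathcal I:=\frac1\epsilon\sum_{k<n}|z_{k+1}-\Psi z_k|^2+n\mu\epsilon .
\]

\begin{lemma}\label{lem:tube}
For a path of even length $n$, and any initial state of the chain with $Z_0=z_0$,
\[
\PP\big(|Z_n-z_n|\leqslant C\epsilon\big)\geqslant e^{-C\mathcal I/h^2}.
\]
\end{lemma}

\begin{proof}
Let $\Pi(x,w):=\varsigma_2x-\varsigma_1w$, whose kernel is the range of $\Xi$. For $y=(x,w)$, the vector $\Pi(\Psi(y+\Xi u)-\Psi y)$ equals
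\[
\beta u\quad\text{for CABOBA},\qquad\bar\beta\Big(u-\tfrac12\big[\tilde g(x+\tfrac u2)-\tilde g(x)\big]\Big)\quad\text{for CBAOAB}.
\]
Since $\tilde g$ is $\frac72$-Lipschitz, this is a bijection of $\R^d$ with a uniformly Lipschitz inverse. So for every $z$ there are $u_0,u_1$ with
\[
\Psi(\Psi Z_k+\Xi u_0)+\Xi u_1=z,\qquad|u_0|+|u_1|\leqslant C|z-\Psi^2Z_k| .
\]
Put $\varrho:=\sigma+\mu\epsilon\leqslant C\epsilon$. If $|\sigma\xi_k-u_0|\leqslant\sigma$ and $|\sigma\xi_{k+1}-u_1|\leqslant\sigma$, then $|Z_{k+2}-z|\leqslant C\varrho$. Hence
\[
\PP\big(|Z_{k+2}-z|\leqslant C\varrho\mid\mathcal F_k\big)\geqslant\exp\big(-C-C|z-\Psi^2Z_k|^2/\sigma^2\big).
\]
Apply this with $z=z_{k+2}$ for $k=0,2,\dots,n-2$. If $|Z_k-z_k|\leqslant C\varrho$, then $|z_{k+2}-\Psi^2Z_k|$ is bounded by a constant times the sum of $\varrho$ and the norms of two residuals. The claim follows from $\sigma^2\geqslant h^2\epsilon$ and $1+\varrho^2/\sigma^2\leqslant5\mu\epsilon/h^2$.
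\end{proof}

\begin{lemma}\label{lem:trap}
There are $\delta_0,c>0$ with the following property. Let $\mathcal G$ be the set of $z$ with $N(z)\geqslant4r$ from which a path of action less than $\delta_0$ leads to $\{N\leqslant r\}$. For a stationary chain, $\PP(Z_0\in\mathcal G)\leqslant e^{-c/h^2}$.
\end{lemma}

\begin{proof}
Let $t:=c_2/h^2$ with $c_2$ a small constant, so that $t\sigma^2\leqslant2c_2\epsilon$. Expanding the square and using Cauchy--Schwarz gives
\[
\E\exp\big(t|y+\sigma\Xi\xi|_l^2\big)\leqslant\exp\big(t(1+Ct\sigma^2)|y|_l^2+Ct\sigma^2\big).
\]
On $\{N(Z_k)\leqslant4r\}$ it follows that
\[
\E\big[e^{tN(Z_{k+1})^2}\mid\mathcal F_k\big]\leqslant\exp\Big(t\big[(1-\tfrac\epsilon2)N(Z_k)^2+C\mu\epsilon\big]\Big)\leqslant\max\big(e^{tN(Z_k)^2},e^{tr^2}\big).
\]
So $V:=\min(1,e^{t(N^2-16r^2)})$ satisfies $\E[V(Z_{k+1})\mid\mathcal F_k]\leqslant V(Z_k)+e^{-15tr^2}$ at every state.

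The paths in the definition of $\mathcal G$ have length at most $\delta_0/(\mu\epsilon)$. Extend them by $\Psi$ to a common even length $n\leqslant2\delta_0/(\mu\epsilon)\leqslant h^{-2}$. Their action is then at most $3\delta_0$. By Lemma~\ref{lem:tube}, on $\{Z_0\in\mathcal G\}$ the event $N(Z_n)\leqslant2r$ has conditional probability at least $e^{-C\delta_0/h^2}$. We have $V\leqslant1$ everywhere, $V=1$ on $\mathcal G$, and $V\leqslant\frac12$ on $\{N\leqslant2r\}$. Stationarity therefore gives
\[
0=\E\big[V(Z_n)-V(Z_0)\big]\leqslant ne^{-15tr^2}-\tfrac12e^{-C\delta_0/h^2}\,\PP(Z_0\in\mathcal G).
\]
Choose $\delta_0$ with $C\delta_0\leqslant c_2r^2$, and recall that $h^2\leqslant\mu\epsilon$ is small.
\end{proof}

\subsection{Paths from slow states to the cycle}\label{app:paths}

Proposition~\ref{prop:T} provides speeds that are small but independent of $\epsilon$, whereas paths of small action need speeds of order $\epsilon^{1/3}$. The next lemma closes this gap. Call a state $(x,w)\in\R^2$ \emph{central} if $|x|\leqslant\frac12$, and call $|w|$ its speed.

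\begin{lemma}\label{lem:descent}
There are $c_1,C_1>0$, depending only on $\kappa$, with the following property. Let $0<s_0\leqslant\eta\leqslant c_1$, $\epsilon\leqslant c_1s_0$ and $J:=\lceil C_1/s_0\rceil$. Let $A_{-J},\dots,A_J\subset\R^2$ be compact connected sets with
\[
A_{k+1}=\Phi(A_k)+u_k,\qquad u_k\in\R^2,\qquad\sum_k|u_k|^2\leqslant c_1s_0^3 .
\]
If $A_0$ meets $S_\eta$ and $|A_0|\geqslant C_1\eta$, then some $A_k$ contains a central state of speed at most $s_0$.
\end{lemma}

\begin{proof}
Each point of $A_k$ lies on a unique orbit of the maps $\Phi+u_k$, which passes through all the sets. In this proof, implied constants depend only on $\kappa$, and $o(1)$ tends to zero with $c_1$. We fix $C_1$ first and $c_1$ last.

Let $s_0\leqslant s=\mathcal O(\eta)$. Over $n=\mathcal O(1/s)$ steps we have $\beta^n=1+o(1)$ and, by Cauchy--Schwarz, $\sum|u_k|=o(s)$. This has two consequences, in both directions of time.
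\begin{itemize}
\item[(F)] Consider the free motion, obtained by deleting $g$, from a state with $|w|\asymp s$. For $\mathcal O(1/s)$ steps its velocities and position increments are $w+o(s)$, so its positions are monotone. It agrees with the orbit while they lie in $[-1,1]$.
\item[(C)] For $\mathcal O(1)$ steps from a state with $\sz=\mathcal O(s)$, the orbit is within $o(s)$ of the $T$-orbit.
\end{itemize}

\emph{Step 1: a first central state.} Since $|S_\eta|\leqslant6\eta$, the connected set $A_0$ contains a state with $\sz=\eta$. If its position is outside $[-1,1]$, its $T$-orbit returns within $j$ steps at a speed comparable to $\eta$. By (C) and (F), in either case its orbit contains a central state of speed $\mathcal O(\eta)$ at a time $|k|=\mathcal O(1/\eta)$.

\emph{Step 2: lowering the speed.} By \eqref{eq:star} there is $a\in(0,1)$ with $\se(a)<1$. Fix $\iota\in(0,\frac1{20})$ with $(1+\iota)\se(a)\leqslant1-\iota$. Suppose that $A_k$ contains a central state of speed $s$, with $s_0<s=\mathcal O(\eta)$. We claim that some $A_l$ with $|l-k|=\mathcal O(1/s)$ contains a central state of speed at most $(1-\iota/2)s$.

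By symmetry let the given state be $(x,s)$. Put
\[
n_\pm:=\Big\lfloor\frac{1\mp x}{(1+\iota)s}\Big\rfloor,\qquad Q:=\big\{(x',sy):|x'-x|\leqslant4\iota,\ 1-\iota\leqslant y\leqslant1+2\iota\big\}.
\]
For a point of $Q$ at time $k$, let $(X_\pm,W_\pm)$ be its free motion at time $k\pm n_\pm$. By (F), the continuous functions $H_\pm:=\pm X_\pm+aW_\pm-1$ satisfy
\[
H_\pm=\pm(x'-x)+(1\mp x)\Big(\frac y{1+\iota}-1\Big)+o(1).
\]
So $H:=\max(H_+,H_-)$ is negative at $(x,s)$, and positive on the top and the two lateral sides of $Q$. The set $A_k$ is connected, and $|A_k|\geqslant\beta^J|A_0|\geqslant C_1\eta/2>|Q|$. It therefore contains a point of $Q$ at which $y=1-\iota$ or $H=0$.

If $y=1-\iota$, follow that point forwards or backwards until it is central, using (F). If $H=0$, then $H_++H_-\leqslant0$ gives $y\leqslant1+\iota+o(1)$. When $H_+=0$, the orbit passes through $(1-aW_+,W_+)$, which begins a collision with arrival time $a$. By (C) and (F), it then returns to a central state with speed at most
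\[
\big((1+\iota)\se(a)+o(1)\big)s\leqslant(1-\iota/2)s .
\]
When $H_-=0$, the orbit passes through $(-1+aW_-,W_-)$, and the same argument applies backwards in time at the left wall. This proves the claim.

\emph{Step 3: iteration.} Repeat Step 2 until the speed is at most $s_0$. The time spans used are dominated by a geometric series with sum $\mathcal O(1/s_0)$. For $C_1$ large, all indices therefore stay in $[-J,J]$.
\end{proof}

From now on $\delta>0$ is a sufficiently small constant, and we take
\[
\epsilon,\mu\leqslant\delta^6,\qquad s_0:=(\delta\epsilon)^{1/3},\qquad J:=\lceil C_1/s_0\rceil .
\]
The constants $C$ do not depend on $\delta$. Note that $\epsilon\leqslant s_0^2$, $J^3\leqslant C/(\delta\epsilon)$ and $2J\leqslant\delta/\epsilon$.

\begin{proposition}\label{prop:access}
From every state in $S_{\sqrt{\delta\epsilon}}\subset\R^{2d}$, and from every central state of speed at most $s_0$, a path of action at most $C\delta$ leads to $\{N\leqslant r\}$.
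\end{proposition}

\begin{proof}
\emph{Step 1: moving between slow states.} For $x\in\K$ we have $|\Psi(x,w)-(x+w,w)|\leqslant C\epsilon(|w|+\mu)$. Each of the following paths has action at most $C\delta$.
\begin{itemize}
\item From $(x,w)\in S_{\sqrt{\delta\epsilon}}$, jump to the rest state $(\proj x,0)$ in one step.
\item Join two rest states in $\K\times\{0\}$ by $n=\lceil1/(\delta\epsilon)\rceil$ equal jumps. The action is at most $C(\frac1{n\epsilon}+n\mu\epsilon)$.
\item Join a central state of speed at most $s_0$ to a rest state, or a rest state to it, in $n=\lfloor1/(2s_0)\rfloor$ steps, with $x_{k+1}=x_k+w_k$ and equal increments of $w_k$. The positions stay in $[-1,1]$, and the residuals are at most $Cs_0^2$.
\end{itemize}
It thus suffices to prove the claim for one central state of speed at most $s_0$.

\emph{Step 2: the basin meets $S_\eta$.} We work in $\R^2$. Let $E:=\{|z-z_0^*|_0\leqslant r\}$ and $E_k:=\Phi^{-k}E$ for $k\in\mathbb Z$. Fix a small $\eta<\min(c_1,r)$, independent of $\delta$ and $\epsilon$, with $C_1\eta\leqslant|E|$. Take $\mathcal C$ and $n$ from Proposition~\ref{prop:T}(ii) for $\eta/2$. For small $\epsilon$ we have $\mathcal C\subset\Phi^nS_\eta\cup\Phi^{-n}S_\eta$, and $z_0^*$ lies in the same bounded component of $\R^2\setminus\mathcal C$ as $z^*$.

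When $k\geqslant0$ is a multiple of $n_*$, the set $E_k$ is connected, contains $z_0^*$ and has area $\beta^{-k}|E|$. If it misses $\mathcal C$, it lies in that bounded component. So there is a first such multiple $k_1\leqslant C/\epsilon$ for which $E_{k_1}$ meets $\mathcal C$. By minimality, and since $\Phi^{\pm1}$ are Lipschitz, all $E_k$ with $0\leqslant k\leqslant k_1+|n|$ lie in a fixed bounded set. Moreover $E_{k_2}$ meets $S_\eta$ for one of $k_2=k_1\pm n$. We have $k_2>0$ by \eqref{eq:N}, so $|E_{k_2}|\geqslant C_1\eta$.

\emph{Step 3: the basin contains a slow central state.} Apply Lemma~\ref{lem:descent} to $A_k=E_{k_2-k}$ with $u_k=0$. It gives a central state of speed at most $s_0$ in $E_{k_3}$, where $0<k_3\leqslant k_2+J$. Its $\Phi$-orbit $(z_k)$ reaches $E$ after $k_3\leqslant C/\epsilon$ steps. By \eqref{eq:growth} we have $|z_k|\leqslant CJ$ for the first $J$ steps, and by Step 2 we have $|z_k|\leqslant C$ afterwards. The residuals are at most $C\mu\epsilon|z_k|$, so the action is at most
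\[
C\mu^2\epsilon\big(J^3+1/\epsilon\big)+C\mu\leqslant C\delta .\qedhere
\]
\end{proof}

\subsection{Proofs of the main results at low friction}\label{app:low}

Let $(Z_k)_{k\in\mathbb Z}$ come from a stationary chain with law $\pi_h$. By \eqref{eq:vars},
\begin{equation}\label{eq:convert}
\sz(Z_0)\leqslant C\big(h|\bv_0|+\dist(\bth_0,\K)+\mu\epsilon\big),
\end{equation}
where in case (a) only first coordinates are involved.

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Choose $\delta$ with $C\delta<\delta_0$. By Proposition~\ref{prop:access} and \eqref{eq:N}, we have $S_{\sqrt{\delta\epsilon}}\subset\mathcal G$. The bound follows from Lemma~\ref{lem:trap}, \eqref{eq:convert} and $\epsilon\geqslant\gamma h/2$. Under $\nu\otimes\mathcal N(0,I_p)$ the same event is $\{|\bv|\leqslant c\sqrt{\gamma/h}\}$, whose probability tends to one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prism}]
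Put $\eta:=\delta^2/C_1\geqslant s_0$, $n:=\lceil\delta/\epsilon\rceil$, $k_0:=-J-n$ and $\zeta_k:=Z_{k+1}-\Psi Z_k$.

\emph{Step 1: typical noise.} Let $\mathcal T$ be the event $\sum_{k_0\leqslant k<J}|\zeta_k|^2\leqslant c_1\delta\epsilon/4$. We have $|\zeta_k|^2\leqslant C(h^2\epsilon\,\xi_k^2+\mu^2\epsilon^2)$, and the sum has at most $2n\leqslant1/\epsilon\leqslant\mu/h^2$ terms. Chernoff's bound gives
\[
\PP(\mathcal T^c)\leqslant\PP\Big(\sum_k\xi_k^2>\frac{\delta}{Ch^2}\Big)\leqslant2^{\mu/(2h^2)}e^{-\delta/(4Ch^2)}\leqslant e^{-\delta/(8Ch^2)} .
\]

\emph{Step 2: on $\mathcal T\cap\{Z_0\in S_\eta\}$ we have $Z_{k_0}\in\mathcal G$.} Fix a realization in this event. Let $B$ be the closed disc of radius $\epsilon$, and put $u_k:=Z_{k+1}-\Phi Z_k$. Starting from $A_{k_0}:=\{Z_{k_0}\}$, define
\[
A_{k+1}:=\Psi(A_k)+\zeta_k+B\quad(k_0\leqslant k<-J),\qquad A_{k+1}:=\Phi(A_k)+u_k\quad(-J\leqslant k<J).
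\]
Each $A_k$ is compact, connected and contains $Z_k$. For $k<-J$, the Brunn--Minkowski inequality gives $|A_{k+1}|^{1/2}\geqslant\beta^{1/2}|A_k|^{1/2}+\sqrt\pi\,\epsilon$. Hence
\[
|A_0|\geqslant\beta^{n+J}\pi n^2\epsilon^2\geqslant\delta^2=C_1\eta .
\]
By \eqref{eq:growth}, $|Z_k|\leqslant CJ$ for $|k|\leqslant J$. So $|u_k|\leqslant|\zeta_k|+C\mu\epsilon J$, and
\[
\sum_{-J\leqslant k<J}|u_k|^2\leqslant\tfrac12c_1\delta\epsilon+C\mu^2\epsilon/\delta\leqslant c_1s_0^3 .
\]
Lemma~\ref{lem:descent} now gives a central state of speed at most $s_0$ in some $A_k$ with $|k|\leqslant J$.

Trace this state back through the sets to $Z_{k_0}$. The resulting path has residuals at most $|\zeta_l|+\epsilon$ for $l<-J$. By \eqref{eq:growth} applied from its endpoint, the later residuals are at most $|u_l|+C\mu\epsilon J$. Its action is thus at most $C\delta$. Proposition~\ref{prop:access} continues it to $\{N\leqslant r\}$, with total action at most $C\delta<\delta_0$.

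It remains to check that $N(Z_{k_0})\geqslant4r$. On $\mathcal T$, Cauchy--Schwarz gives $\sum_l(\mu\epsilon+|\zeta_l|)\leqslant C\delta$. If $N(Z_{k_0})<4r$, then \eqref{eq:N} would give $N(Z_0)\leqslant5r$ by induction, and so $\sz(Z_0)\geqslant r>\eta$, which is false.

With $\delta$ now fixed, Steps 1 and 2 and Lemma~\ref{lem:trap} yield
\begin{equation}\label{eq:slow}
\PP(Z_0\in S_\eta)\leqslant e^{-c/h^2}.
\end{equation}
Together with \eqref{eq:convert}, this proves the first claim.

\emph{Step 3: mass outside $\K$.} Fix a large integer $n_1$ and then a small $c_3>0$. We may assume that $n_1\epsilon\leqslant1$ and $\mu\epsilon\leqslant c_3$. Write $\vartheta_k$ for the first coordinate of the position. Suppose that $\dist(\vartheta_k,I)\leqslant c_3$ and $\sigma|\xi_k|\leqslant c_3$ for $0\leqslant k\leqslant n_1$.

Then $\dist(x_k,I)\leqslant Cc_3$ for $k<n_1$. For CBAOAB this is immediate. For CABOBA it follows from
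\[
\frac{\vartheta_{k+1}+\beta\vartheta_k}{1+\beta}=\proj x_k+\Big(1-\frac{\kappa^2}4\Big)(x_k-\proj x_k)+\mathcal O\big(c_3(1+|x_k|)\big),
\]
because the left side is within $c_3$ of $I$. By \eqref{eq:chain} we then have $w_{k+1}=\beta w_k+\mathcal O(c_3)$ and $x_{k+1}-x_k=w_k+\mathcal O(c_3)$. Since $|x_{n_1-1}-x_0|\leqslant3$, summation gives $\sz(Z_0)\leqslant C(1/n_1+n_1c_3)\leqslant\eta$.

By \eqref{eq:slow} and the smallness of $\sigma$, the probability that all of $\vartheta_0,\dots,\vartheta_{n_1}$ lie within $c_3$ of $I$ is therefore at most $\frac12$. Stationarity gives $\PP(\dist(\vartheta_0,I)>c_3)\geqslant1/(2n_1+2)$, which is the second claim. The $\W_1$ bound follows by testing against the distance to the constraint set.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:smooth}]
Fix $\kappa\leqslant\kappa_0/2$ satisfying Assumption~\ref{asm:k}, and let $c'$ be the constant of Theorem~\ref{thm:prism} for $I=[-1,1]$. Put $\lambda:=h/\kappa$, so that $\lambda^{-2}\leqslant M/4$. The hypothesis on $\gamma$ forces $m\leqslant c^2M$, so $m\lambda^2\leqslant\frac12$ if $c$ is small.

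Let $G$ be the convolution of $\frac12\dist(\cdot,I)^2$ with a smooth probability density supported in $[-m\lambda^2,m\lambda^2]$. Then $0\leqslant G''\leqslant1$, $G=0$ on $[-\frac12,\frac12]$, and $|G'(y)-(y-\proj y)|\leqslant m\lambda^2$. The potential
\[
U_R(x):=\frac m2x^2+\frac{R^2}{\lambda^2}\,G(x/R)
\]
has the stated properties.

In the variable $y=x/R$, the scheme is a penalized scheme on $I$ with parameters $(h/R,\lambda/R,\gamma R)$. Its potential $f$ satisfies $|f'(y)-mR^2y|\leqslant mR^2$, so Assumption~\ref{asm:f} holds with $L=mR^2\geqslant1$. Condition \eqref{eq:window} becomes $mh/c'\leqslant\gamma\leqslant c'/h$, which holds if $c\leqslant c'/\kappa_0$. Theorem~\ref{thm:prism} gives $\int|x|\,d\pix\geqslant c'^2R$, while $\int|x|\,d\nu_R\leqslant m^{-1/2}$ by strong convexity.
\end{proof}

\subsection{Proof of consistency at high friction}\label{app:high}

We return to the full chain \eqref{eq:chain} and write $U=U^\lambda$. Let $m$ be the strong convexity constant of $f$, and place the origin in the interior of $\K$. Constants may depend on $f,\K,\kappa,t_1$ and on an even integer $q\geqslant2$, and $\|\cdot\|_q$ is the $L^q(\PP)$ norm. Energies such as $\mathcal E$ below, and the shifted variable $X_k$, are standard for the heavy-ball method \cite{GFJ}.

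\begin{proof}[Proof of Theorem~\ref{thm:high}]
\emph{Step 1: moments.} Let $\beta_1:=e^{-t_1}\geqslant\beta$. The hypothesis on $t_1$ says that
\[
c_4:=1-\beta_1-\tfrac14(1+\beta_1)h^2M^\lambda
\]
is bounded below by a positive constant for small $h$. Put
\[
\mathcal E(x,w):=\bar\beta h^2\big(U(x)-\min U\big)+\frac{|w|^2}{2\beta_1},\qquad\mathcal Y^2:=|w|^2+h^4|\nabla U(x)|^2 .
\]
We have $\bar\beta h^2\nabla U(x)=w-D$. By smoothness of $U$, a step without noise changes $\mathcal E$ by at most
\[
\langle w-D,D\rangle+\frac{\bar\beta h^2M^\lambda+\beta_1}2|D|^2-\frac{|w|^2}{2\beta_1}\leqslant-\frac{|w-\beta_1D|^2}{2\beta_1}-c_4|D|^2\leqslant-c\,\mathcal Y^2 .
\]
The noise adds at most $C(\mathcal Yh|\xi|+h^2|\xi|^2)$. From $h^2\nabla U=g+h^2\nabla f$ we get $\dist(x,\K)\leqslant C(\mathcal Y+h^2)$, and hence $c\,\mathcal Y^2\leqslant\mathcal E\leqslant C(\mathcal Y^2+h^2)$. Therefore
\[
\mathcal E(Z_{k+1})\leqslant(1-c)\,\mathcal E(Z_k)+Ch^2(1+|\xi_k|^2).
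\]
This gives the existence of an invariant measure. Iterating it shows that every stationary chain satisfies
\begin{equation}\label{eq:mom}
\|w_k\|_q+\|\dist(x_k,\K)\|_q\leqslant Ch,\qquad\|\nabla U(x_k)\|_q\leqslant C/h .
\end{equation}

\emph{Step 2: the mean force is bounded.} Put $X_k:=x_k+w_k/(1-\beta)$ and $\tau:=\bar\beta h^2/(1-\beta)\asymp h^2$. For both schemes, \eqref{eq:chain} gives
\[
X_{k+1}=X_k-\tau\nabla U(x_k)+\sqrt{2\tau}\,\xi_k .
\]
Stationarity of $\E|X_k|^2$ yields $\E\langle X_k,\nabla U(x_k)\rangle=p+\frac\tau2\E|\nabla U(x_k)|^2$. By \eqref{eq:mom} it follows that $\E\langle x_k,\nabla U(x_k)\rangle\leqslant C$. Since the origin is interior to $\K$, we have $\langle y,y-\proj y\rangle\geqslant\dist(y,\K)^2+c\dist(y,\K)$, and so
\begin{equation}\label{eq:virial}
\langle y,\nabla U(y)\rangle\geqslant c|\nabla U(y)|-C\qquad(y\in\R^p).
\end{equation}
Thus $\|\nabla U(x_k)\|_1\leqslant C$.

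The same bounds on the force hold for $Y\sim\nu^\lambda$. Indeed, integration by parts gives $\E\langle Y,\nabla U(Y)\rangle=p$, to which we apply \eqref{eq:virial}, and $\E|\nabla U(Y)|^q\leqslant(p+q-2)M^\lambda\,\E|\nabla U(Y)|^{q-2}$. Interpolating between $L^1$ and $L^q$, with $q':=q/(q-1)$, we obtain
\begin{equation}\label{eq:interp}
\|\nabla U(x_k)\|_{q'}+\|\nabla U(Y)\|_{q'}\leqslant Ch^{-1/(q-1)} .
\end{equation}

\emph{Step 3: coupling.} Let $dY_t=-\nabla U(Y_t)\,dt+\sqrt2\,dB_t$ be stationary, with $B_{(k+1)\tau}-B_{k\tau}=\sqrt\tau\,\xi_k$. Then $\Delta_k:=X_k-Y_{k\tau}$ satisfies
\[
|\Delta_{k+1}|^2-|\Delta_k|^2=-\int_{k\tau}^{(k+1)\tau}\big\langle\Delta_k+\Delta_{k+1},\,\nabla U(x_k)-\nabla U(Y_t)\big\rangle\,dt .
\]
The $L^q$ bounds give $\|\Delta_k+\Delta_{k+1}-2(x_k-Y_t)\|_q\leqslant Ch$ on this interval. By strong convexity, H\"older's inequality and \eqref{eq:interp},
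\[
\E|\Delta_{k+1}|^2-\E|\Delta_k|^2\leqslant\tau\Big(Ch^{1-1/(q-1)}-2m\,\W_2\big(\mathrm{Law}(x_0),\nu^\lambda\big)^2\Big).
\]
This holds for all $k$, and $\E|\Delta_k|^2\geqslant0$, so the bracket is nonnegative.

Finally, $\bth_{k+1}$ equals $x_{k+1}$ for CBAOAB and $(x_k+x_{k+1})/2$ for CABOBA, so $\W_2(\pix,\mathrm{Law}(x_0))\leqslant Ch$. For a fixed convex body, $\W_2(\nu^\lambda,\nu)\leqslant C\sqrt\lambda$ by the penalty estimate of \cite{YZY}, stated as Proposition 2.1 in \cite{CY}. Taking $q$ large completes the proof.
\end{proof}

\end{document}
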